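# Differentially Private Consensus: Averaging Can Be Beaten Exactly from Six Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private iterative consensus, agents must agree on a value near the average of their initial states while hiding those states from an adversary who reads every message. The most accurate of the standard mechanisms perturbs each state once with Laplace noise and averages the reports. We ask whether averaging is the right use of these reports. First, we show that with six or more clients a nonlinear rule has strictly smaller mean-square error at every initial state, with the same reports and the same privacy. Next, we prove that no such rule exists for five or fewer clients. Finally, for large groups we give a rule that is better everywhere and, when the clients nearly agree, removes a fraction of the error approaching $1/e$.

## 1 Introduction

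This paper concerns $N$ clients who hold private real numbers and want to agree on their average. Huang, Mitra and Dullerud [1] introduced a differentially private version of this problem. In their mechanism the clients report their states with Laplace noise, a server broadcasts the mean of the reports, and each client moves toward that mean.

Nozari, Tallapragada and Cortés [2] optimized over a family of linear mechanisms of this kind. They found that the best choice is to add noise only once. At privacy level $\epsilon$, the consensus value then has mean-square error $2/(\epsilon^2N)$ from every initial state.

Both works combine the reports linearly, which is an odd match for Laplace noise. If many clients already agree, the median of their reports has about half the variance of the mean. If they disagree, the median estimates the wrong quantity. We therefore ask: *can the server improve on the mean without doing worse from any initial state?* The unknowns are unrelated and unbounded, each is observed once, and only one number is estimated. With Gaussian noise the answer is no for every $N$.

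In Section 3 we show that with Laplace noise the answer is yes for $N\ge6$. For $N\ge9$ the improved rule can also be made to commute with common translations of the states, so it favors no particular consensus value.

In Section 4 we show that the answer is no for $N\le5$. Together these results give an exact threshold:

> The mean of $N$ independent Laplace reports is admissible for the average of the initial states, under squared error, if and only if $N\le5$.

Both directions come from a nonlinear dispersive inequality in which the average plays the role of time and the disagreement plays the role of space. Five clients is the critical case.

The rest of the paper is arranged as follows. Section 2 states the problem and two basic estimates, and Sections 3 and 4 establish the threshold. Section 5 obtains a constant-factor gain for large groups, and Section 6 removes the server. Sections 7 to 9 discuss the results, earlier work and open questions.

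## 2 Preliminaries

For $x\in\mathbb R^N$, let $\bar x$ be the mean of its coordinates. We write $\mathbf 1$ for the all-ones vector, $e_i$ for the coordinate vectors, and $H=\{u:\sum_iu_i=0\}$. The distribution $Lap(b)$ has density $e^{-|z|/b}/(2b)$, and $f$ is the density of $Lap(1)$. The *spectrum* of a function is the support of its Fourier transform. Positive constants $c,C$ may change from line to line.

### 2.1 Problem Statement

Let $\theta=\theta(0)\in\mathbb R^N$ be the initial state. As in [1], the adversary observes all messages and the state of the server.

**Definition 1 (Differential Privacy).** A mechanism is $\epsilon$-*differentially private* if changing one initial value by at most $\delta$ changes the probability of any set of observations by a factor of at most $e^{\epsilon\delta}$.

**Definition 2 (Rule and Error).** A *rule* is a measurable map $T:\mathbb R^N\to\mathbb R$. Its *error* is
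$$\operatorname{err}_T(\theta)=\mathbb E\big(T(\theta+\eta)-\bar\theta\big)^2,$$
where the $\eta_i$ are independent $Lap(1/\epsilon)$ variables. The rule is *equivariant* if $T(x+s\mathbf 1)=T(x)+s$ for all $x$ and $s$.

**Definition 3 (Admissibility).** A rule is *admissible* if no other rule has error at most as large at every $\theta$ and smaller at some $\theta$.

The averaging rule $T(x)=\bar x$ has constant error $2/(\epsilon^2N)$. By rescaling, we take $\epsilon=1$ in all accuracy proofs.

### 2.2 Two Basic Estimates

Write $T(x)=\bar x+g(x)/N$, and call $g$ the *correction*. With $S=\sum_i\eta_i$,
$$N^2\operatorname{err}_T(\theta)=2N+\Delta_g(\theta),\qquad \Delta_g(\theta)=\mathbb E\big[2S\,g(\theta+\eta)+g(\theta+\eta)^2\big].$$
The quantity $\Delta_g$ is convex in $g$. It is unchanged if we add clients whose reports $g$ ignores.

Define
$$KF(x)=\mathbb EF(x+\eta),\qquad \mathcal AF(x)=\sum_i\mathbb E\big[\operatorname{sgn}(\eta_i)F(x+\eta_ie_i)\big].$$
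The operator $\mathcal A$ is convolution with a finite odd measure, so it is skew-adjoint and commutes with $K$. Its Fourier multiplier is $ia(\omega)$, where
$$a(\omega)=\sum_ih(\omega_i),\qquad h(z)=\frac z{1+z^2}.$$

**Lemma 1 (Error).** *If $K(g^2)$ is bounded, then $\Delta_g=4\mathcal AKg+K(g^2)$.*

*Proof.* We have $\operatorname{sgn}\cdot f=-f'$ and $(f*f)(z)=(1+|z|)e^{-|z|}/4$. Hence $((\operatorname{sgn}\cdot f)*f)(z)=zf(z)/2$. Applying this in each coordinate gives $\mathbb E[Sg(\theta+\eta)]=2\mathcal AKg(\theta)$. ∎

Fix a smooth even function $\psi:\mathbb R\to[0,1]$ that is supported in $[-\frac14,\frac14]$ and equals $1$ on $[-\frac18,\frac18]$. Put
$$d_\lambda(z)=\frac1{2\pi}\int e^{i(z\omega-\lambda h(\omega))}\psi(\omega)\,d\omega,\qquad U_\lambda(x)=\prod_id_\lambda(x_i).$$
These are real Schwartz functions, uniformly for bounded $\lambda$, and $\partial_\lambda U_\lambda=-\mathcal AU_\lambda$.

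**Lemma 2 (Dispersion).** *Let $N\ge5$, $L\ge1$ and $|\lambda|\ge1$. Uniformly in $x$,*
$$\int_{L\le|t|\le2L}|U_t(x)|\,dt\le CL^{-(N-1)/3},\qquad \int_{\mathbb R}|U_\lambda(x+s\mathbf 1)|\,ds\le C|\lambda|^{-(N-1)/3}.$$

*Proof.* We use van der Corput's lemma [13, Ch. VIII]. If $|\Phi^{(k)}|\ge B$ on an interval, with $\Phi'$ monotone when $k=1$, then the integral of $e^{i\Phi}\psi$ over that interval is at most $C_{k,\psi}B^{-1/k}$ in modulus.

On the support of $\psi$ we have $0\le1-h'(\omega)\le3\omega^2$, $|h''(\omega)|\ge|\omega|$ and $|h'''(\omega)|\ge1$. The case $k=3$ gives $|d_\lambda|\le C|\lambda|^{-1/3}$.

Suppose $D=|z-\lambda|\ge|\lambda|^{1/3}$, and split the integral at $0$ and at $\pm(D/6|\lambda|)^{1/2}$. On the inner intervals the first derivative of the phase is at least $D/2$ in modulus. On the outer intervals the second derivative is at least $c(D|\lambda|)^{1/2}$ in modulus. Together these bounds give
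$$|d_\lambda(z)|\le C|\lambda|^{-1/3}\big(1+|z-\lambda|\,|\lambda|^{-1/3}\big)^{-1/4}.$$
Now use $|U_\lambda(x)|\le\sum_i|d_\lambda(x_i)|^N$ and integrate, noting that $N/4>1$. ∎

## 3 A Mechanism for Six or More Clients and its Analysis

The mechanism is specified by a rule $T$ and a coefficient $\sigma\in(0,1)$.

1. In round $0$, client $i$ sends $x_i=\theta_i+\eta_i$, with $\eta_i\sim Lap(1/\epsilon)$.
2. The server computes $y=T(x)$ and broadcasts it.
3. In every round $t\ge0$, client $i$ sets $\theta_i(t+1)=(1-\sigma)\theta_i(t)+\sigma y$.

### 3.1 Analysis

**Lemma 3 (Privacy and Convergence).** *For every rule $T$, the mechanism is $\epsilon$-differentially private and all states converge to $T(x)$.*

*Proof.* Changing one initial value by $\delta$ changes the density of $x$ by a factor of at most $e^{\epsilon\delta}$, and all observations are functions of $x$. Also, $\theta_i(t)-y=(1-\sigma)^t(\theta_i-y)$. ∎

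**Theorem 4 (Accuracy).** *For $N\ge6$ there is a rule, with a bounded smooth correction, such that*
$$\operatorname{err}_T(\theta)<\frac2{\epsilon^2N}\quad\text{for every }\theta\in\mathbb R^N.$$
*For $N\ge9$ the rule can be chosen equivariant.*

*Proof.* Since additional clients can be ignored by the correction, it suffices to treat two cases.

- For $N=6$, let $L^p$ denote $L^p(\mathbb R^6)$.
- For $N=9$, let $L^p$ denote the functions on $\mathbb R^9$ that are invariant along $\mathbf 1$, with the norm of $L^p(H)$.

In the second case, convolution with $U_\lambda$ acts on $H$ with kernel a constant times $\int U_\lambda(u+s\mathbf 1)\,ds$. Set $p=21/8$. The following proposition inverts $\mathcal A$ at low frequencies.

**Proposition 5.** *In both cases, $BF=\lim_{J\to\infty}\int_0^{2^J}U_\lambda*F\,d\lambda$ defines a bounded operator $L^{p/2}\to L^p$, and $\mathcal ABF=U_0*F$.*

*Proof.* Let $|\gamma|\le1$ be supported in $\{L\le|\lambda|\le2L\}$, or in $\{|\lambda|\le1\}$ with $L=1$. Consider the operator $F\mapsto\int\gamma(\lambda)\,U_\lambda*F\,d\lambda$.

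Its $L^1\to L^\infty$ norm is at most $CL^{-5/3}$. This follows from the first bound of Lemma 2 when $N=6$, and from the second when $N=9$. Its $L^2\to L^2$ norm is at most $CL$, by Plancherel. By Riesz–Thorin interpolation, its $L^{16/11}\to L^{16/5}$ norm is at most $C$.

For $j\ge1$, let $B_jF=\int_{2^{j-1}}^{2^j}U_\lambda*F\,d\lambda$. Then
$$B_j^*B_jF=U_0*\int\gamma_j(\lambda)\,U_\lambda*F\,d\lambda,$$
where $0\le\gamma_j\le2^j$ and $\gamma_j$ is supported in $|\lambda|\le2^j$. Splitting this integral dyadically gives
$$\|B_j\|_{16/11\to2}^2=\|B_j^*B_j\|_{16/11\to16/5}\le Cj2^j.$$
We interpolate with $\|B_j\|_{1\to\infty}\le C2^{-5j/3}$, giving the latter weight $5/21$. The result is
$$\|B_j\|_{21/16\to21/8}\le C(j2^j)^{8/21}2^{-25j/63}=Cj^{8/21}2^{-j/63},$$
which is summable. The range $0\le\lambda\le1$ is covered by Young's inequality.

Finally, $\mathcal A\int_0^LU_\lambda*F\,d\lambda=U_0*F-U_L*F$. The kernel of the last term is bounded in $L^2$ and tends to $0$ in $L^\infty$. It therefore tends to $0$ in $L^{21/5}$, the dual of $L^{p/2}$, and $U_L*F\to0$ uniformly. ∎

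Next we choose a positive kernel with small spectrum. Let $\varphi$ be a nonzero real Schwartz function on $\mathbb R$ with spectrum in $[-\frac1{16},\frac1{16}]$. Put $k_1=(1+z^2)^{-1}*\varphi^2$ and $k(x)=C_0\prod_ik_1(x_i)$. Then $k$ is integrable, $U_0*k=k$, and
$$k(x)\ge cC_0\prod_i(1+x_i^2)^{-1}.$$

Let $\vartheta$ be a Schwartz function whose Fourier transform is $1$ near $[-\frac12,\frac12]^N$, and choose $C_0$ so that $k\ge|\vartheta|$. If a real $G\in L^p$ has spectrum in $[-\frac14,\frac14]^N$, then $G=\vartheta*G$ is bounded and smooth, and
$$G^2=\vartheta*G^2\le k*G^2.$$

Let $F_0$ be the indicator of the unit ball, in $\mathbb R^6$ or in $H$ respectively. For small $\delta>0$, Proposition 5 and Hölder's inequality show that
$$G\longmapsto B\big(k*(G^2+\delta F_0)\big)$$
is a contraction of a small ball in real $L^p$. Its fixed point has spectrum in $[-\frac14,\frac14]^N$ and satisfies
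$$\mathcal AG=k*G^2+\delta\,k*F_0\ \ge\ G^2+\delta\,k*F_0.$$
Take $g=-4G$. By Lemma 1,
$$\Delta_g=16K(G^2-\mathcal AG)\le-16\delta\,K(k*F_0)<0$$
everywhere. For $N=9$ the correction is invariant along $\mathbf 1$, so the rule is equivariant. ∎

For later use, the lower bound on $k$ shows that the correction for nine clients satisfies
$$\Delta_g(\theta)\le-c\,\big(1+|\theta-\bar\theta\mathbf 1|\big)^{-18}.\tag{1}$$

## 4 A Lower Bound for Five Clients

**Theorem 6 (Admissibility).** *Let $N\le5$. If $\operatorname{err}_T(\theta)\le2/(\epsilon^2N)$ for every $\theta$, then $T(x)=\bar x$ almost everywhere.*

By adding ignored clients we may take $N=5$. If $\Delta_g\le0$, then Cauchy–Schwarz gives $K(g^2)\le8N$. Thus $G=-Kg/4$ is bounded, and Lemma 1 gives
$$\mu:=\mathcal AG\ \ge\ \tfrac1{16}K(g^2)\ \ge\ G^2.\tag{2}$$
It suffices to prove that $\mu=0$ almost everywhere.

We will show that a large-scale limit of $\mu$ is orthogonal to the smooth waves of a cubic dispersive equation. We then construct a superposition of these waves that is strictly positive.

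### 4.1 Analysis

Write $x=s\mathbf 1+u$ with $s\in\mathbb R$ and $u\in H\cong\mathbb R^4$, so that $\sum_i\partial_i=\partial_s$. Define
$$\rho(s,u)=\max(|s|^{1/3},|u|),\qquad M(R)=\int_{\rho\le R}\mu\,dx.$$

**Proposition 7 (Growth).** *$M(R)\le CR$ for $R\ge1$.*

*Proof.* Let $w=(1+s^2/R^6+|u|^2/R^2)^{-3}$, so $\int w=CR^7$. The derivative $\partial_sw$ and all third derivatives of $w$ are bounded by $CR^{-3}w$. Also, $w(x+te_i)\le C(1+|t|)^6w(x)$.

In the Taylor expansion of $\mathcal Aw$, the terms of orders $0$ and $2$ vanish, and the term of order $1$ is $\partial_sw$. Hence $|\mathcal Aw|\le CR^{-3}w$. By (2),
$$\int\mu w=-\int G\,\mathcal Aw\le CR^{-3}\Big(\int\mu w\Big)^{1/2}R^{7/2}.$$
Thus $\int\mu w\le CR$. ∎

We now describe solutions of $\mathcal Av=0$. On $[-\frac14,\frac14]^5$ the function $a$ is strictly increasing along $\mathbf 1$. Its zero set there is a graph $\omega(\xi)=\xi+\tau(\xi)\mathbf 1/5$ over a subset of $H$. Near $0$ the function $\tau$ is analytic, and
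$$\tau(\xi)=P(\xi)+O(|\xi|^5),\qquad P(\xi)=\sum_i\xi_i^3.$$

The gradient of $P$ on $H$ vanishes only when all $\xi_i^2$ are equal. Five such numbers sum to zero only if all are zero. So there is a small ball $\Omega\subset H$ about $0$ on which $|\nabla\tau|\ge c|\xi|^2$.

Define
$$v_q(s,u)=\int_Hq(\xi)e^{i(u\cdot\xi+s\tau(\xi))}d\xi,\qquad V_q(s,u)=\int_Hq(\xi)e^{i(u\cdot\xi+sP(\xi))}d\xi,$$
for $q\in C_c^\infty(\Omega\setminus0)$ and $q\in C_c^\infty(H\setminus0)$ respectively. Then $\mathcal Av_q=0$. Write $q_r(\xi)=r^4q(r\xi)$.

**Proposition 8 (Decay).** *Fix $q\in C_c^\infty(H\setminus0)$. As $r\to\infty$, $v_{q_r}(r^3s,ru)\to V_q(s,u)$ locally uniformly. For all large $r$, both functions are bounded by $C_q(1+\rho(s,u))^{-4/3}$. If $q$ is supported in $\Omega$, the same bound holds for $v_q$.*

*Proof.* The rescaled function has amplitude $q$ and phase $u\cdot\xi+sr^3\tau(\xi/r)$. On the support of $q$, $r^3\tau(\xi/r)\to P$ with all derivatives. This gives convergence and boundedness. Integration by parts gives the bound $C|u|^{-2}$ where $|u|\ge C|s|$. It remains to prove the bound $C|s|^{-4/3}$ for $|s|\ge2$.

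Let $W=\int_{\mathbb R}U_\lambda\,d\lambda$. By Lemma 2, the range $|\lambda|\ge|s|/2$ contributes $O(|s|^{-4/3})$. In the remaining range, choose $i$ with $|x_i|\ge|s|$. Since $|h'|\le1$, integration by parts gives $d_\lambda(x_i)=O(|s|^{-3})$. Hence $|W(s,u)|\le C|s|^{-4/3}$.

Changing variables from $\omega$ to $(\xi,a)$ and using Fourier inversion in $a$ gives
$$W(s,u)=\int b(\xi)e^{i(u\cdot\xi+s\tau(\xi))}d\xi,\qquad b(\xi)=c\,\frac{\prod_i\psi(\omega_i(\xi))}{\sum_ih'(\omega_i(\xi))}.$$
We may assume that $b$ is smooth and positive on $\Omega$. Then $v_{q_r}(s,\cdot)$ is the convolution of $W(s,\cdot)$ with a kernel whose Fourier transform is $q_r/b$. That kernel has $L^1$ norm at most $C_qr^4$. Therefore
$$|v_{q_r}(r^3s,ru)|\le C_qr^4|r^3s|^{-4/3}=C_q|s|^{-4/3}.$$
The same argument with $r=1$ proves the last claim. ∎

By Propositions 7 and 8, each $v_q\mu$ is integrable. Put $\kappa=\limsup_{R\to\infty}M(R)/R$, which is finite.

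**Proposition 9 (Flux).** *For $q\in C_c^\infty(\Omega\setminus0)$, with $C$ independent of $q$,*
$$\Big|\int v_q\,\mu\Big|\le C\kappa^{1/2}\,\big\||\xi|q\big\|_2.$$

*Proof.* We first prove that, for every $u_0\in H$,
$$\int_{\mathbb R}\int_{|u-u_0|\le R}|v_q|^2\,du\,ds\le CR\int|q|^2|\xi|^{-2}d\xi.\tag{3}$$
Use orthonormal coordinates on $H$. Partition $\Omega\setminus0$ into four measurable sets, with $|\partial_j\tau|\ge c|\xi|^2$ on the $j$th, and split $q$ accordingly. On the $j$th set, replace the variable $\xi_j$ by $\tau$. This map has bounded multiplicity, because $a=0$ is a polynomial equation of bounded degree in $\xi_j$ and the relevant roots are isolated. For fixed $u_j$, Plancherel's theorem in $s$ and the other three coordinates bounds the squared norm by $C\int|q|^2/|\partial_j\tau|$. Integrating over $u_j$ gives (3).

Let $\chi$ be smooth, equal to $1$ on $\{\rho\le1\}$ and to $0$ outside $\{\rho\le2\}$. Put $\chi_R=\chi(s/R^3,u/R)$ and $v=v_q$. Then
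$$\int v\chi_R\,\mu=-\int G\,\mathcal A(v\chi_R).$$
The region $\rho>3R$ contributes $O_q(R^7e^{-cR})$, since the kernel of $\mathcal A$ has exponential tails. On $\{\rho\le3R\}$, (2) gives $\|G\|_2^2\le M(3R)$.

Using $\mathcal Av=0$ and expanding $\chi_R$ to first order, we obtain
$$\mathcal A(v\chi_R)=v\,\partial_s\chi_R+\sum_i(v^{(i)}-v)\,\partial_i\chi_R+Z,$$
where
$$v^{(i)}(x)=\mathbb E\big[|\eta_i|\,v(x+\eta_ie_i)\big],\qquad |Z(x)|\le CR^{-2}\sum_i\mathbb E\big[\eta_i^2\,|v(x+\eta_ie_i)|\big].$$
By (3) and Minkowski's inequality, the first and last terms have $L^2$ norm $O_q(R^{-3/2})$ on $\{\rho\le3R\}$.

The wave $v^{(i)}-v$ has amplitude $(h'(\omega_i(\xi))-1)q$, which is at most $C|\xi|^2|q|$ in modulus. By (3), the middle term has norm at most $CR^{-1/2}\||\xi|q\|_2$. Apply Cauchy–Schwarz and let $R\to\infty$. ∎

**Proposition 10 (Positive Wave).** *There is $q\in C_c^\infty(H\setminus0)$ such that $V_q$ is real and*
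$$m(s,u):=\int_0^\infty V_q(r^3s,ru)\,dr\ \ge\ \frac c{\rho(s,u)}\qquad\text{for }(s,u)\ne0.$$

*Proof.* **Construction.** Identify $\mathbb R^2$ with $\mathbb C$. Let $Q(\zeta)=\operatorname{Re}\zeta^3$ and $\varpi=e^{2\pi i/3}$. The linear map
$$J_0\zeta=(4/3)^{1/3}\big(\operatorname{Re}\zeta,\ \operatorname{Re}\varpi\zeta,\ \operatorname{Re}\varpi^2\zeta,\ 0,\ 0\big)\in H$$
satisfies $P\circ J_0=Q$.

Consider the map $A\mapsto Q\circ A$ from real $2\times2$ matrices to binary cubics. Its differential at the identity sends $\zeta\mapsto\alpha\zeta+\beta\bar\zeta$ to $3\operatorname{Re}(\alpha\zeta^3+\beta|\zeta|^2\zeta)$, and is therefore bijective. So for linear $J:\mathbb R^2\to H$ near $J_0$ there is an invertible $A_J$, smooth in $J$, with $P\circ J\circ A_J=Q$. Moreover, $A_J=I$ whenever $P\circ J=Q$.

Take a smooth $\chi\ge0$ supported near $J_0$, with $\chi(J_0)>0$. Take a smooth probability density $\varphi$ supported in $[1,2]$. With $y_J=(JA_J)^{\mathsf T}u$, consider
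$$\int\chi(J)\int_{\mathbb R^2}\varphi(|\zeta|)\,e^{i(y_J\cdot\zeta+sQ(\zeta))}\,d\zeta\,dJ.$$
This function is real because $Q$ is odd. The map $(J,\zeta)\mapsto JA_J\zeta$ is a submersion for $\zeta\ne0$, as one sees by substituting $\zeta'=A_J\zeta$. The function therefore has the form $V_q$ with $q\in C_c^\infty(H\setminus0)$. Our final $V_q$ is its sum over all permutations of the coordinates of $u$. Below, $\sum$ denotes this sum.

By Proposition 8, $m$ is continuous away from the origin. It satisfies $m(r^3s,ru)=m(s,u)/r$, so it suffices to show that $m>0$ at each point. Since $\int_0^\infty\varphi(|\zeta|/r)r^{-2}dr=|\zeta|^{-1}$, for each $s$ we have
$$m(s,u)=\sum\int\chi(J)\int e^{i(y_J\cdot\zeta+sQ(\zeta))}\frac{d\zeta}{|\zeta|}\,dJ\tag{4}$$
as distributions in $u$. After pairing with a test function, these integrals converge absolutely, because the maps $JA_J$ are uniformly injective. We may therefore approximate $|\zeta|^{-1}$ from below in (4).

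**The case $s\ne0$, $u\ne0$.** For $\delta>0$, the function
$$F_\delta(y)=\int e^{i(y\cdot\zeta+4sQ(\zeta))-\delta|\zeta|^2}d\zeta$$
is real. In the double integral for $F_\delta^2$, write the two variables as $\zeta/2\pm z$. We have
$$4Q(\zeta/2+z)+4Q(\zeta/2-z)=Q(\zeta)+12\operatorname{Re}(\zeta z^2).$$
The integral over $z$ is Gaussian, and gives
$$F_\delta(y)^2=\pi\int e^{i(y\cdot\zeta+sQ(\zeta))}\frac{e^{-\delta|\zeta|^2/2}}{\sqrt{4\delta^2+144s^2|\zeta|^2}}\,d\zeta.$$
Comparison with (4) yields, as distributions in $u$,
$$m(s,u)=\frac{12|s|}\pi\lim_{\delta\to0}\sum\int\chi(J)\,F_\delta(y_J)^2\,dJ.\tag{5}$$
Thus $m(s,\cdot)\ge0$.

To obtain strict positivity, note that $F_\delta$ converges to a nonzero tempered distribution $F_0$. Differentiating its Fourier transform gives
$$12s\,(\partial_1+i\partial_2)^2F_0=\bar y\,F_0,$$
where $\bar y$ is the complex conjugate. Distribution solutions of elliptic equations with analytic coefficients are real-analytic [19, Theorem 8.6.1]. So $F_0$ vanishes on no open set, and $\liminf_{\delta\to0}\int_OF_\delta^2>0$ for every nonempty open $O\subset\mathbb R^2$.

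Since $u\in H\setminus0$, we may permute coordinates so that $u_4\ne u_5$. For small $b\in\mathbb R^2$, the map $J\zeta=J_0\zeta+(b\cdot\zeta)(e_4-e_5)$ satisfies $P\circ J=Q$. For this map,
$$y_J=J_0^{\mathsf T}u+(u_4-u_5)\,b.$$
Hence $J\mapsto y_J$ is a submersion at $J_0$. The image of $\chi\,dJ$ therefore dominates a positive multiple of Lebesgue measure on a fixed open set $O$, uniformly for all points near $u$. By (5) and continuity, $m(s,u)>0$.

**The case $s\ne0$, $u=0$.** The partial integrals of $\cos r^3$ are bounded, and $\int_0^\infty\cos r^3\,dr>0$. Dominated convergence gives $m(s,0)=c\int\varphi(|\zeta|)\,|sQ(\zeta)|^{-1/3}d\zeta>0$.

**The case $s=0$.** Insert $|\zeta|^{-1}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-t|\zeta|^2}dt$ in (4). Each Gaussian has a strictly positive Fourier transform, so $m(0,u)>0$. ∎

**Proposition 11 (Uniqueness).** *Let $\nu\ge0$ be a measure on $\mathbb R\times H$ with $\nu(\rho\le R)\le CR$ for $R\ge1$. If $\int V_q\,d\nu=0$ for every $q\in C_c^\infty(H\setminus0)$, then $\nu=0$.*

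*Proof.* The hypotheses survive translation of $\nu$, with a new constant $C$. Since $1/\rho$ is locally Lebesgue integrable, Fubini's theorem lets us translate so that $\int_{\rho\le1}\rho^{-1}d\nu<\infty$.

Take $q$ from Proposition 10, and let $m_t=\int_t^\infty V_q(r^3s,ru)\,dr$ for $0<t\le1$. By Proposition 8,
$$\int_t^\infty|V_q(r^3s,ru)|\,dr\le C\min\big(\rho^{-1},\,t^{-1/3}\rho^{-4/3}\big),\qquad |m-m_t|\le Ct.$$
The first bound is $\nu$-integrable. Each dilate of $V_q$ is again a wave of the same class, so Fubini's theorem gives $\int m_t\,d\nu=0$. Consequently
$$\int_{\rho\le1/t}m\,d\nu\le Ct\,\nu(\rho\le1/t)+Ct^{-1/3}\int_{\rho>1/t}\rho^{-4/3}d\nu\le C.$$
Letting $t\to0$ and using $m\ge c/\rho$, we find that $\int\rho^{-1}d\nu<\infty$. Fubini's theorem now applies with $t=0$ as well. Thus $\int m\,d\nu=0$, and $\nu=0$. ∎

*Proof of Theorem 6.* By Proposition 9 and the Riesz representation theorem, there is $F\in L^2(\Omega)$ such that $\int v_q\mu=\int q\,|\xi|\,F$. If $\kappa=0$, then $F=0$.

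Fix $q\in C_c^\infty(H\setminus0)$. We have $\||\xi|q_r\|_2=C_qr$, and the support of $q_r$ shrinks to the origin. Hence, as $r\to\infty$,
$$\int v_{q_r}\mu=o(r),\quad\text{and this integral is zero if }\kappa=0.\tag{6}$$

Suppose that $\mu$ is not zero almost everywhere. Choose $r_n\ge n$ with
$$\frac{M(r_n)}{r_n}\ge\frac12\sup_{r\ge n}\frac{M(r)}r>0.$$
Then $M(r_n)\ge\kappa r_n/2$. Whether or not $\kappa$ vanishes, (6) gives $M(r_n)^{-1}\int v_{q_{r_n}}\mu\to0$.

Let $\nu_n$ be the image of $\mu\,dx/M(r_n)$ under $(s,u)\mapsto(s/r_n^3,u/r_n)$. Then $\nu_n(\rho\le1)=1$, and $\nu_n(\rho\le R)\le2R$ for $R\ge1$. A subsequence converges vaguely to a measure $\nu$ with the same growth bound and with $\nu(\rho\le1)\ge1$.

The decay in Proposition 8 makes the tails uniformly small, so we may pass to the limit and obtain $\int V_q\,d\nu=0$ for every $q$. This contradicts Proposition 11. Hence $\mu=0$, and (2) gives $g=0$ almost everywhere. ∎

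## 5 A Mechanism for Large Groups

Theorem 4 uses a small correction. For large $N$ we combine it with an explicit correction that is large when the reports are no more dispersed than the noise alone would make them.

Fix a small $\alpha>0$. Let $\beta:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,0]$, positive on $(0,\infty)$, and equal to $1$ on $[\alpha,\infty)$. Define $\ell$ by $\ell''(z)=\beta(z)e^{-z}$ and $\ell(0)=\ell'(0)=0$. Put
$$\phi=\ell-\ell'',\qquad c_1=\mathbb E[\eta_1\phi(\eta_1)],\qquad c_2=\mathbb E[\phi(\eta_1)^2],\qquad A=2(1-\alpha)c_1e^{-3c_2/2}.$$
The server computes its correction as follows.

1. It forms $Y_\pm=N^{-1/2}\sum_i\phi(\pm(x_i-\bar x))$ and $g_1=A\sqrt N\,(e^{-Y_+}-e^{-Y_-})$.
2. It forms $g_0$, the average of the nine-client correction in (1) over all sets of nine clients.
3. It uses $g=(1-\alpha)g_1+\alpha g_0$.

The resulting rule is equivariant. Privacy and convergence follow from Lemma 3.

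### 5.1 Analysis

**Theorem 12 (Accuracy).** *For every $\gamma>0$ there are $\alpha,c_0>0$ and $N_0$ such that, for $N\ge N_0$, this rule has $\operatorname{err}_T(\theta)<2/(\epsilon^2N)$ for every $\theta$, and*
$$\operatorname{err}_T(\theta)\le\Big(1-\frac1e+\gamma\Big)\frac2{\epsilon^2N}\qquad\text{whenever }\ \epsilon^2\sum_i(\theta_i-\bar\theta)^2\le c_0\sqrt N.$$

*Proof.* Constants in this proof may depend on $\alpha$, but not on $N$ or $\theta$. Put $a_i=\theta_i-\bar\theta$ and $D=N^{-1}\sum_i|a_i|$.

The function $\ell$ is convex and nonnegative, and $\phi'$ and $\phi''$ are bounded. Since $f-f''$ is the Dirac mass at $0$, we have $\mathbb E\phi(z+\eta_1)=\ell(z)$. In particular, $\mathbb E\phi(\eta_1)=\mathbb E\phi'(\eta_1)=0$. As $\alpha\to0$, $\phi(z)\to(z-1)\mathbf 1_{z>0}$ with a linear bound, so $c_1,c_2\to\frac12$.

**Means.** Separate the term $\eta_i/N$ from $\bar\eta$. What remains is independent of $\eta_i$, centered, and of variance $O(1/N)$. Therefore
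$$\mathbb EY_\pm=N^{-1/2}\sum_i\ell(\pm a_i)+O(N^{-1/2})\ \ge\ \sqrt N\,\ell(D/2)-O(N^{-1/2}).\tag{7}$$
The inequality is Jensen's, since the positive parts of the $\pm a_i$ have mean $D/2$. Put $p_\pm=e^{-\mathbb EY_\pm}$ and $Z_\pm=Y_\pm-\mathbb EY_\pm$. Then $p_\pm\le1+O(N^{-1/2})$.

**Fluctuations.** We have $|\partial_iY_\pm|\le CN^{-1/2}$. Revealing the $\eta_i$ one at a time gives martingale differences bounded by $CN^{-1/2}(1+|\eta_i|)$. For large $N$, their conditional moment generating functions are at most $1+C/N$ on $[-4,4]$. Hence
$$\mathbb Ee^{4|Z_\pm|}\le C.\tag{8}$$

Let $F=Y_+-N^{-1/2}\sum_i\phi(\eta_i)$, regarded as a function of $\eta$. Then
$$\sqrt N\,\partial_iF=\phi'(a_i+\eta_i-\bar\eta)-\phi'(\eta_i)-\frac1N\sum_j\phi'(a_j+\eta_j-\bar\eta).$$
Since $\phi'$ is bounded and Lipschitz and $\mathbb E\phi'(\eta_1)=0$, we get $\mathbb E|\nabla F|^2\le C(D+N^{-1/2})$. Independent $Lap(1)$ variables satisfy the Poincaré inequality $\operatorname{Var}F\le4\,\mathbb E|\nabla F|^2$ [20]. The same argument applies to $Y_-$.

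Consider any sequence with $N\to\infty$ and $D\to0$. The preceding bound and the central limit theorem show that $(S/\sqrt N,Z_+,Z_-)$ converges to a centered Gaussian vector. Its last two coordinates are independent with variance $c_2$, and their covariances with the first are $c_1$ and $-c_1$. By (8) the relevant expectations converge, so
$$\frac{\Delta_{g_1}}N=-\sum_\pm p_\pm\Big[2Ac_1e^{c_2/2}-A^2e^{2c_2}p_\pm+o(1)\Big]-\big(2A^2e^{c_2}+o(1)\big)p_+p_-.\tag{9}$$

**No loss anywhere.** By the choice of $A$, the brackets in (9) are eventually positive. So there is $D_0>0$ such that $\Delta_{g_1}\le0$ whenever $D\le D_0$ and $N$ is large.

For $D>D_0$, convexity gives $\ell(D/2)\ge cD$. Then (7) and (8) give $\Delta_{g_1}\le CNe^{-c\sqrt ND}$.

The average of $\sum_{i\in I}|a_i|$ over sets $I$ of nine clients is $9D$. By (1), convexity of $\Delta$, and Jensen's inequality, $\Delta_{g_0}\le-c(1+9D)^{-18}$ for every $\theta$. For large $N$ this outweighs the exponential term, uniformly in $D>D_0$. Thus
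$$\Delta_g\le(1-\alpha)\Delta_{g_1}+\alpha\Delta_{g_0}<0\quad\text{for every }\theta.$$

**Gain near agreement.** Suppose $\sum_ia_i^2\le c_0\sqrt N$. Then $D\to0$, and (7) with $\ell''\le1$ gives $p_\pm\ge e^{-c_0/2}-o(1)$. By (9),
$$\Delta_g/N\le-2(1-\alpha)A^2e^{c_2-c_0}+o(1).$$
As $\alpha,c_0\to0$ we have $A\to e^{-3/4}$, and the main term tends to $-2/e$. Since $N^2\operatorname{err}_T=2N+\Delta_g$, the theorem follows. ∎

## 6 A Distributed Mechanism

On a connected graph, the clients can flood their reports through the network, evaluate $T$ themselves, and then move toward its value. The messages are functions of the reports, so uncompromised clients keep their privacy even if the adversary sees the states of all other clients.

The distributed mechanism of [1] targets a weighted average, and [2] allows each client its own privacy level. The improvement persists in both settings.

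**Lemma 13 (Accuracy).** *Let $N\ge6$, $w_i>0$, and $x_i=\theta_i+\eta_i$ with independent $\eta_i\sim Lap(1/\epsilon_i)$. Some rule estimates $\sum_iw_i\theta_i$ with strictly smaller mean-square error than $\sum_iw_ix_i$ at every $\theta$.*

*Proof.* Rescaling the coordinates reduces to $\epsilon_i=1$, with new positive weights. Lemma 1 then holds with $S=\sum_iw_i\eta_i$ and $a(\omega)=\sum_iw_ih(\omega_i)$. The proof of Lemma 2 applies to $U_\lambda(x)=\prod_id_{w_i\lambda}(x_i)$, with constants depending on the weights. The six-client construction in Theorem 4 is then unchanged. ∎

## 7 Discussion on Results

With noise decay rate $q\in(1-\sigma,1)$, and calibrated to privacy level $\epsilon$ as in [1], the client-server mechanism of that paper has error
$$\frac2{\epsilon^2N}\cdot\frac{\sigma^2q^2}{(q+\sigma-1)^2(1-q^2)}>\frac2{\epsilon^2N}.$$
One-shot perturbation [2] attains the right side. Theorem 4 goes below it at every initial state, and Theorem 12 goes almost 37% below it near agreement. By Markov's inequality, the consensus value lies within $\sqrt{\operatorname{err}_T(\theta)/b}$ of the average with probability at least $1-b$. So the accuracy radius guaranteed by this argument improves too.

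Lemma 1 shows two limits on any such improvement. First, it requires bias at some initial state, because $Kg\equiv0$ implies $\Delta_g=K(g^2)\ge0$. This is why there is no conflict with [2], which optimizes within an unbiased family. Second, the gain cannot be bounded away from zero on all of $\mathbb R^N$, because $\mathcal AKg$ averages to zero over large cubes. The supremum of the error remains $2/(\epsilon^2N)$.

We have not estimated the size of the gain for six clients or the number $N_0$ in Theorem 12. Theorem 6 concerns rules applied to one round of Laplace reports. It does not cover protocols with other messages.

## 8 Related Work

The closest works on consensus are [1] and [2]. Koufogiannis, Han and Pappas [3] prove optimality properties of Laplace noise under the same Lipschitz form of privacy. Hillebrand, Imola, Pagh and Sejer [4] study optimal unbiased post-processing of discrete Laplace noise. Balle and Wang [5] and Kim, Park and Jung [6] use shrinkage and empirical Bayes methods to denoise private vectors. The James–Stein gain [7] behind such shrinkage concerns loss summed over coordinates, whereas our loss concerns one number.

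Estimating one linear combination of location parameters is a classical problem. Stein conjectured that the best invariant estimator is admissible up to dimension three and inadmissible from dimension four. Portnoy [8] gave supporting examples. Berger proved admissibility up to dimension three under moment conditions [10], and inadmissibility under a particular moment structure [9]. That structure relies on third moments, which vanish for symmetric noise. Our results show that the threshold for independent Laplace errors is six.

The reduction of admissibility to a differential inequality follows this tradition; see Brown [11]. Kagan, Linnik and Rao [12] treat admissibility of the mean when all observations share one location, which is the case in which the clients are known to agree.

Several analytic tools are borrowed. Proposition 5 uses the interpolation argument of Tomas [14], and the fixed-point step follows small-data scattering theory [15]. Proposition 7 is a test-function argument of the kind used for Schrödinger equations with a nonnegative source [18]. Inequality (3) is a local smoothing estimate as in Kenig, Ponce and Vega [16], and Proposition 9 is in the spirit of Agmon and Hörmander [17]. Identity (5) was suggested by the classical fact that the square of the Airy function solves a linear third-order equation.

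## 9 Conclusions and Future Directions

Averaging the Laplace reports in private consensus is admissible exactly when there are at most five clients. From six clients on, changing only the rule that combines the reports lowers the mean-square error at every initial state. For large groups the gain near agreement is a constant fraction of the error.

Three questions remain. First, the least $N$ that permits an equivariant improvement lies between six and nine, and we do not know its value. Second, other noise distributions or repeated interaction might permit an improvement with fewer than six clients. Third, we do not know whether $1/e$ is the largest asymptotic gain at agreement that is compatible with no loss elsewhere.
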